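\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Br}{\mathcal B}

\title{Sharp Bounds on Price-of-Anarchy Peaks\\
Between Breakpoints in Common-Degree BPR Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how far the demand-dependent Price of Anarchy can rise between
breakpoints of the active network.  The setting is nonatomic routing with
proportionally scaled demands and costs $a_e+b_ex^p$, where $a_e,b_e\geq0$
and all edges share the exponent $p\geq1$.  On any demand interval where no
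path joins the set of shortest paths, $\PoA-1$ is at most an explicit constant
$C_p$ times its larger endpoint value.  This constant is independent of the
network and best possible, with
\[
 C_1=1,\qquad 2.86<C_4<2.87,\qquad C_p\sim p\quad(p\to\infty).
\]
It is also the exact worst-case factor by which the breakpoints underestimate
the global maximum of $\PoA-1$, already for one origin--destination pair.  If
PoA is at most a fixed $\rho>1$ at every breakpoint, its worst possible value
is $(1-1/\rho+o(1))\,p/\ln p$ as $p\to\infty$.  The upper bounds follow from
the convexity of a fractional power of a Beckmann potential gap.  The matching
examples are built from Braess graphs with explicit equilibria.
\end{abstract}

\section{Introduction}

Consider a nonatomic routing game with total demand $\mu>0$.  Its Price of
Anarchy compares the social cost of a Wardrop equilibrium with the least
social cost of any feasible flow:
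\[
 \PoA(\mu)=\frac{C^{\rm eq}(\mu)}{C^{\rm opt}(\mu)}.
\]
We call $\PoA-1$ the \emph{excess}.  As $\mu$ grows, the set of equilibrium
shortest paths changes at certain \emph{breakpoints}.  For affine costs and
one origin--destination pair, Cominetti, Dose, and Scarsini proved that PoA
has no peak between consecutive breakpoints, so the worst demand can be found
by inspecting the breakpoints alone \cite{CDS}.  Wang, Shao, and Wu extended
this affine maximum principle to vectors of demands \cite{WSW}.

D'Ambrosio showed that the principle fails for quartic BPR costs
\cite{DAmbrosio}.  In his example the active network is constant on an
interval, and PoA at an interior demand exceeds both endpoint values by about
$10^{-6}$.  This leaves the size of the failure undetermined.  How high can
such a peak be, and can a network be nearly efficient at every breakpoint but
inefficient in between?  Earlier bounds do not decide this.  Roughgarden's
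worst-case value
$(1-p(p+1)^{-1-1/p})^{-1}\sim p/\ln p$ for degree $p$ makes no use of the
endpoints \cite{Roughgarden03}.  The sensitivity bounds of Englert, Franke,
and Olbrich \cite{EFO} and of Takalloo and Kwon \cite{TK} deteriorate as the
interval grows.  The results of \cite{CDSPhase,OCW} describe what happens at
the breakpoints themselves.

We prove that the affine principle holds for every common degree $p$ up to a
constant factor in the excess, and we find the best factor
(Theorems~\ref{thm:upper} and~\ref{thm:sharp}).  For instance, a quartic
network that loses at most $1\%$ at every breakpoint loses less than $2.87\%$
at every demand.  For large degrees, a fixed bound $\rho>1$ at the breakpoints
reduces Roughgarden's worst case by the asymptotic factor $1-1/\rho$ and no
more (Theorem~\ref{thm:large}).  We know of no earlier bound of either kind
for nonlinear costs.  The upper bounds allow many origin--destination pairs
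with proportional demands.  With mixed degrees, no constant factor bounds the
excess by its endpoint values (Section~\ref{sec:scope}).

\section{Model and optimality conditions}

Fix a real number $p\geq1$ and put $n=p+1$.  A \emph{degree-$p$ game} has a
finite directed graph with edge costs
\[
 c_e(x)=a_e+b_ex^p,\qquad a_e,b_e\geq0,
\]
and finitely many origin--destination pairs.  Each pair has a nonempty set of
admissible simple paths and a fixed positive share of the total demand $\mu$.
We assume $C^{\rm opt}>0$.

Equilibrium edge costs are unique.  Let $\Sh(\mu)$ be the set of paths that
are shortest for their pair under these costs.  A breakpoint is a demand at
which $\Sh$ is not locally constant.  If there is one pair and all simple
paths are admissible, then $\Sh(\mu)$ and the active network of \cite{CDS},
which is the union of its paths, determine each other.

Let $Q$ be the polytope of edge loads feasible at total demand one.  For
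$q\in Q$ and $\sigma>0$, define
\[
 A(q)=\sum_ea_eq_e,\qquad B(q)=\sum_eb_eq_e^n,\qquad
 V(\sigma)=\min_{q\in Q}\Bigl(\sigma A(q)+\frac{B(q)}n\Bigr).
\]
We describe demand by the \emph{parameter} $\sigma=\mu^{-p}$, which decreases
as demand grows.  The load $\mu q$ has Beckmann potential
$(\mu/\sigma)(\sigma A+B/n)$ and social cost $\mu(A+B/\sigma)$.  Equilibria
minimize the potential \cite{BMW}.  Hence the minimizers defining $V(\sigma)$
are the normalized equilibria, and those defining $V(\sigma/n)$ are the
normalized optima.  This is the scaling relation of O'Hare, Connors, and
Watling \cite{OCW}.

Two minimizers at $\sigma$ agree on every edge with $b_e>0$, by strict
convexity.  They therefore share the value of $B$, and hence that of $A$.
Call the latter $\alpha(\sigma)$.  Finally, put
\[
 \lambda(\sigma)=\frac{C^{\rm eq}(\mu)}\mu,\qquad
 g(\sigma)=\frac{C^{\rm opt}(\mu)}\mu,\qquad D=\lambda-g,
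\]
so that the excess is $D/g$.  We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:gap}
The function $\alpha$ is bounded, continuous, and nonincreasing, and
$V'=\alpha$.  With the finite atomless measure $\nu=-d\alpha$,
\begin{equation}\label{eq:gap}
 \sigma D(\sigma)
 =n\int_{\sigma/n}^{\sigma}\bigl(\alpha(v)-\alpha(\sigma)\bigr)\,dv
 =\int_{(0,\sigma)}(nv-\sigma)_+\,d\nu(v).
\end{equation}
Moreover, $\PoA$ is continuous and tends to $1$ as $\mu\to0$ and as
$\mu\to\infty$.
\end{lemma}

\begin{proof}
The polytope $Q$ is compact and limits of minimizers are minimizers, so
$\alpha$ is bounded and continuous.  It is a supergradient of the concave
function $V$.  Thus it is nonincreasing and equals $V'$.  We have
\[
 \sigma\lambda(\sigma)=nV(\sigma)-p\sigma\alpha(\sigma),\qquad
 \sigma g(\sigma)=nV(\sigma/n).
\]
These formulas give continuity of PoA and the first equality in
\eqref{eq:gap}.  Fubini's theorem gives the second.

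It follows that $D(\sigma)\leq p(\alpha(\sigma/n)-\alpha(\sigma))$, which
tends to zero at both ends of $(0,\infty)$.  Since $g\geq g(1)>0$ on $(0,1]$,
the excess vanishes as $\sigma\to0$.  It also vanishes as $\sigma\to\infty$
if $\min_QA>0$.  If $\min_QA=0$, every pair has a path with zero free-flow
cost.  Only such paths are used at small demand, so $\alpha$ and $D$ are zero
for large $\sigma$.
\end{proof}

The two limits are known for much wider classes of costs \cite{CCMS}.

\section{The height bound}\label{sec:upper}

For $t\geq1$, define the profile
\begin{equation}\label{eq:F}
 F(t)=\frac1t\int_1^t(nv-t)_+\,d\bigl((v-1)^{1/p}\bigr)
 =\frac pt\left[(t-1)^{1/p}+\Bigl(\frac tn-1\Bigr)_+^{n/p}\right].
\end{equation}
It is positive for $t>1$ and tends to infinity with $t$.  Set
\begin{equation}\label{eq:C}
 m_p=\min_{t\geq n}F(t),\qquad
 C_p=\max_{1\leq t\leq n}\left(\frac{F(t)}{m_p}+\frac{n-t}{pt}\right).
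\end{equation}
Taking $t=1+p\omega^p$ and using $m_p\leq F(n)$ shows that
\begin{equation}\label{eq:omega}
 C_p\geq1+\frac{n(\omega-\omega^p)}{1+p\omega^p}\geq1+\omega-\omega^p
 \qquad(0\leq\omega\leq1).
\end{equation}

\begin{theorem}\label{thm:upper}
In a degree-$p$ game, let $0<\mu_1<\mu_2<\infty$, and suppose that
$\Sh(\mu'')\subseteq\Sh(\mu')$ whenever $\mu_1<\mu'<\mu''<\mu_2$.  Then, for
every $\mu\in(\mu_1,\mu_2)$,
\begin{equation}\label{eq:local}
 \PoA(\mu)-1\leq C_p\max\{\PoA(\mu_1)-1,\ \PoA(\mu_2)-1\}.
\end{equation}
Consequently, every degree-$p$ game satisfies
\begin{equation}\label{eq:global}
 \sup_{\mu>0}\bigl(\PoA(\mu)-1\bigr)
 \leq C_p\sup_{\mu\ {\rm a\ breakpoint}}\bigl(\PoA(\mu)-1\bigr),
\end{equation}
where an empty supremum is zero.
\end{theorem}

The hypothesis concerns only the equilibrium.  The optimum may change its
support arbitrarily and may use paths that are never shortest on the interval.

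To obtain \eqref{eq:global} from \eqref{eq:local}, let $\mu_1$ and $\mu_2$
approach the ends of a maximal open interval without breakpoints, and apply
Lemma~\ref{lem:gap}.  In proving \eqref{eq:local}, continuity lets us shrink
the interval and assume that the inclusions hold on all of $[\mu_1,\mu_2]$.
Put
\[
 r=\mu_1^{-p},\qquad \sigma=\mu^{-p},\qquad s=\mu_2^{-p},\qquad
 \tau=\max\{s,\sigma/n\}.
\]
Then $s\leq\tau<\sigma<r$, and every path that is shortest at parameter $\tau$
is shortest throughout $[\tau,r]$.

\subsection{Convexity of the potential gap}

Let $z$ be a minimizer at $\tau$.  For $u\geq\tau$, define
\begin{equation}\label{eq:GH}
 G(u)=\alpha(\tau)-\alpha(u),\qquad
 H(u)=\int_\tau^uG(v)\,dv=uA(z)+\frac{B(z)}n-V(u).
\end{equation}
Extend both functions by zero to $u<\tau$.  Thus $H(u)$ measures how far the
fixed flow $z$ is from minimizing the potential at $u$.  Derivatives of
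equilibria are usually described by quadratic programs; see, for example,
\cite{CDS,CDSPhase}.  The next proof uses the same second variation in a
single feasible direction, so it needs no differentiability of the flows.

\begin{lemma}[Gap convexity]\label{lem:convex}
At almost every $u\in(\tau,r)$ with $H(u)>0$,
\begin{equation}\label{eq:ode}
 G'(u)\geq\frac{G(u)^2}{nH(u)}.
\end{equation}
The function $H^{p/n}$ is convex on $(0,r]$.
\end{lemma}

\begin{proof}
Fix $u\in(\tau,r)$ at which $H(u)>0$ and the monotone function $G$ is
differentiable.  Let $x$ be a minimizer at $u$.  Both $x$ and $z$ use only
paths that are shortest at $u$, so
\begin{equation}\label{eq:tight}
 \sum_e(ua_e+b_ex_e^p)(z_e-x_e)=0.
\end{equation}
Subtracting this from \eqref{eq:GH} gives
$nH(u)=\sum_eb_e\bigl(z_e^n-x_e^n-nx_e^p(z_e-x_e)\bigr)$.  Put
$R=\sum_epb_ex_e^{p-1}(z_e-x_e)^2$, with $0^0=1$.  Expansion and convexity of
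the $p$th power yield
\[
 nH(u)-R=\sum_eb_ez_e\bigl(z_e^p-x_e^p-px_e^{p-1}(z_e-x_e)\bigr)\geq0.
\]

For small $\delta,\theta>0$, test the problem at $u-\delta$ with the feasible
load $x+\theta(z-x)$.  By \eqref{eq:tight} and $A(z)-A(x)=G(u)$,
\[
 V(u-\delta)-V(u)+\delta\alpha(u)
 \leq-\delta\theta G(u)+\tfrac12\theta^2R+o(\theta^2).
\]
The left side is $-\frac12\delta^2G'(u)+o(\delta^2)$.  Use $R\leq nH(u)$,
choose $\theta=\delta G(u)/(nH(u))$, and let $\delta\downarrow0$.  This proves
\eqref{eq:ode}.

Where $H>0$, we also have $G>0$.  The increments of the monotone function
$\ln G$ are at least the integrals of its derivative.  By \eqref{eq:ode}, they
are therefore at least the increments of $\frac1n\ln H$.  Hence
$(H^{p/n})'=\frac pnGH^{-1/n}$ is positive and nondecreasing there.  Since $H$
is continuous and its zero set is an initial interval, $H^{p/n}$ is convex.
\end{proof}

\subsection{Comparison with the profile}

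We separate the part of $\nu$ controlled by Lemma~\ref{lem:convex} from the
part belonging to demands above $\mu_2$.  Let
\[
 I(u)=\int_{(\tau,u)}(nv-u)_+\,d\nu(v),\qquad
 J(u)=\int_{(0,s)}(nv-u)_+\,d\nu(v).
\]
Formula \eqref{eq:gap} and the choice of $\tau$ give
\begin{equation}\label{eq:split}
 sD(s)=J(s),\qquad \sigma D(\sigma)=I(\sigma)+J(\sigma),\qquad
 rD(r)\geq I(r)+J(r).
\end{equation}
Dividing every $b_e$ by a positive constant divides all parameters by that
constant and preserves the corresponding values of $\alpha$, $\lambda$, and
$g$.  This is a change in the unit of demand.

\begin{lemma}\label{lem:profile}
Suppose $H(\sigma)>0$.  The unit of demand can be chosen so that
$\tau\leq1<\sigma\leq n$ and, with $\kappa=G(\sigma)(\sigma-1)^{-1/p}$,
\[
 I(\sigma)=\kappa\,\sigma F(\sigma),\qquad I(r)\geq\kappa\,rF(r).
\]
\end{lemma}

\begin{proof}
Put $\varphi=H^{p/n}$.  This function is convex and vanishes at $\tau$, so its
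tangent line at $\sigma$ has a zero in $[\tau,\sigma)$.  Choose the unit so
that this zero is $1$.  Then $\sigma\leq n\tau\leq n$, and
\[
 \frac{nH(\sigma)}{pG(\sigma)}=\frac{\varphi(\sigma)}{\varphi'(\sigma)}
 =\sigma-1.
\]
Define $G_0(u)=\kappa(u-1)_+^{1/p}$ and its primitive
$H_0(u)=\kappa\frac pn(u-1)_+^{n/p}$.  They agree with $G$ and $H$ at
$\sigma$.  Moreover, $H_0^{p/n}$ is the positive part of the tangent line, so
$H\geq H_0$ on $(0,r]$.

For $0<c\leq\sigma$, integration by parts gives
\begin{equation}\label{eq:parts}
 \int_{(0,\sigma)}(v-c)_+\,dG(v)=(\sigma-c)G(\sigma)-H(\sigma)+H(c).
\end{equation}
The same identity holds for $G_0$ and $H_0$.  The integral for $G$ is thus at
least that for $G_0$.  For $c>\sigma$ both integrals are zero.  At
$c=\sigma/n\leq\tau$ they are equal, because $H(c)=H_0(c)=0$.  By
\eqref{eq:F}, this proves the formula for $I(\sigma)$.

For $u\in(\sigma,r)$, convexity gives
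$\varphi(u)\leq\varphi(\sigma)+(u-\sigma)\varphi'(u)\leq(u-1)\varphi'(u)$,
that is, $nH(u)\leq p(u-1)G(u)$.  Now \eqref{eq:ode} implies
\[
 \frac{G'(u)}{G(u)}\geq\frac1{p(u-1)}=\frac{G_0'(u)}{G_0(u)}
 \quad\text{for almost every }u\in(\sigma,r).
\]
Integration gives $G\geq G_0$ on this interval, and then $G'\geq G_0'$ almost
everywhere.  Since $G$ is nondecreasing, $dG\geq dG_0$ as measures on
$(\sigma,r)$.  Combining this with the comparison on $(0,\sigma)$ for $c=r/n$
yields
\[
 I(r)\geq\int_{(0,r)}(nv-r)_+\,dG_0(v)=\kappa\,rF(r).\qedhere
\]
\end{proof}

\subsection{Endpoint comparisons}

Let $\varepsilon$ be the larger endpoint excess.  Take a normalized optimum
$q^*$ at demand $\mu$, and put $L(u)=uA(q^*)+B(q^*)$.  This affine function
has nonnegative coefficients.  It satisfies $ug(u)\leq L(u)$, with equality at
$\sigma$.  By \eqref{eq:split},
\[
 J(s)\leq\varepsilon L(s),\qquad I(r)+J(r)\leq\varepsilon L(r),
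\]
and we must prove $I(\sigma)+J(\sigma)\leq C_p\varepsilon L(\sigma)$.

The function $J$ is convex and nonincreasing, and it vanishes on
$[ns,\infty)$.  In particular,
\begin{equation}\label{eq:J}
 J(u)\leq\varepsilon L(u)\qquad(u\geq s).
\end{equation}
If $H(\sigma)=0$, then $I(\sigma)=0$ and the excess at $\mu$ is at most
$\varepsilon\leq C_p\varepsilon$.  Otherwise, normalize as in
Lemma~\ref{lem:profile}.  There are two cases.

\emph{Case $r\leq n$.}  Put $\omega=((\sigma-1)/(r-1))^{1/p}$, so that
$\sigma=(1-\omega^p)+\omega^pr$.  Lemma~\ref{lem:profile} gives
$I(\sigma)\leq\omega I(r)$.  Convexity gives
$J(\sigma)\leq(1-\omega^p)J(1)+\omega^pJ(r)$.  Since $\omega^p\leq\omega$,
\[
 I(\sigma)+J(\sigma)
 \leq\varepsilon\bigl((1-\omega^p)L(1)+\omega L(r)\bigr)
 =\varepsilon\bigl(L(\sigma)+(\omega-\omega^p)L(r)\bigr).
\]
Also
\[
 \frac{L(r)}{L(\sigma)}\leq\frac r\sigma
 =\frac r{1-\omega^p+\omega^pr}\leq\frac n{1+p\omega^p}.
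\]
The required inequality follows from \eqref{eq:omega}.

\emph{Case $r>n$.}  Since $J(n)=0$, convexity gives
$J(\sigma)\leq\frac{n-\sigma}pJ(1)$.  By Lemma~\ref{lem:profile} and
\eqref{eq:J}, it suffices to prove
\[
 \frac{\sigma F(\sigma)}{rF(r)}L(r)+\frac{n-\sigma}pL(1)\leq C_pL(\sigma).
\]
Both sides are linear in $L$, so we need only check $L(u)=u$ and $L(u)=1$.
For $L(u)=u$, use $F(r)\geq m_p$ and \eqref{eq:C}.  For $L(u)=1$, note that
$rF(r)\geq nF(n)$.  The left side is then at most $\omega+1-\omega^p$ with
$\omega=((\sigma-1)/p)^{1/p}$, and \eqref{eq:omega} applies.  The proof of
Theorem~\ref{thm:upper} is complete.

\subsection{The size of the constant}

\begin{proposition}\label{prop:constant}
We have $C_1=1$, $C_p>1$ for $p>1$, and $2.86<C_4<2.87$.  As $p\to\infty$,
$m_p\to1$ and $C_p/p\to1$.
\end{proposition}

\begin{proof}
For $p=1$, $F(t)=t/4$ on $[2,\infty)$.  Hence $m_1=1/2$, and the function
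maximized in \eqref{eq:C} is identically one.  For $p>1$, use
\eqref{eq:omega} with $0<\omega<1$.

For $v\geq1$, convexity of the power $n/p$ gives
\[
 F(nv)\geq\frac pn\cdot\frac{1+(v-1)^{n/p}}v
 \geq\frac pn\Bigl(\frac v2\Bigr)^{1/p}.
\]
Thus $\frac pn2^{-1/p}\leq m_p\leq F(n)=\frac pnp^{1/p}$, and $m_p\to1$.  For
$p\geq2$, the maximum of $F$ on $[1,n]$ is $(p-1)^{1-1/p}$, attained at
$p/(p-1)$.  The second term in \eqref{eq:C} lies in $[0,1]$, so $C_p\sim p$.

Let $p=4$ and $N(t)=tF(t)$.  For $t>5$,
\[
 N'(t)=(t-1)^{-3/4}+(t/5-1)^{1/4}.
\]
The inequality $N''(t)>0$ is equivalent to $(t-1)^7>405(t-5)^3$.  This holds
for $5<t\leq6$ because $4^7>405$, and for $t\geq6$ because $5^4>405$.  Direct
evaluation gives
\[
 7.8524<N(7.3)<7.8526,\qquad 1.0750<N'(7.3)<1.0751.
\]
The tangent to $N$ at $7.3$ therefore has positive intercept and slope above
$1.075$.  It follows that $1.075<m_4<1.0757$.  Substituting $t=1.2$ in
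\eqref{eq:C}, with $F(1.2)>2.229$, gives $C_4>2.86$.  For the upper bound, put
$w=t-1$.  It suffices to show $4w^{1/4}/1.075<3.12w+1.87$.  This follows from
the arithmetic--geometric mean inequality, since
$3.12\,(1.87/3)^3\,1.075^4>1$.
\end{proof}

\section{A Braess-graph mechanism}\label{sec:braess}

The comparison function $(u-1)^{1/p}$ describes the load on an edge whose
congestion cost falls linearly to zero as $u$ decreases to $1$.  To produce
this behavior we use Roughgarden's Braess graphs, with his linearly graded
outer edges \cite{Roughgarden06}, and make their rungs congestible.  As in
\cite{DAmbrosio}, a common serial edge then adjusts the denominator of PoA
without moving any flow.

For an integer $k\geq1$ and $b\geq0$, the network $\Br(k,b)$ has origin
$o=v_0$, destination $d=w_{k+1}$, and further vertices $v_i,w_i$ for
$1\leq i\leq k$.  Table~\ref{tab:costs} lists its edges, and
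Figure~\ref{fig:braess} shows the case $k=3$.

\begin{table}[ht]
\centering
\caption{Edge costs in $\Br(k,b)$.}
\label{tab:costs}
\begin{tabular}{@{}llll@{}}
\toprule
edge & role & range & cost at load $x$\\
\midrule
$o\to v_i$       & entry      & $1\leq i\leq k$ & $i(kx)^p$\\
$v_i\to w_i$     & rung       & $1\leq i\leq k$ & $b(kx)^p$\\
$w_i\to d$       & exit       & $1\leq i\leq k$ & $(k+1-i)(kx)^p$\\
$v_i\to w_{i+1}$ & cross edge & $0\leq i\leq k$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  vertex/.style={circle,draw,inner sep=1pt,minimum size=6.5mm},>=Latex]
  \node[vertex] (o) at (0,0) {$o$};
  \node[vertex] (d) at (7.5,0) {$d$};
  \foreach \i/\y in {1/1.2,2/0,3/-1.2}{
    \node[vertex] (v\i) at (2.5,\y) {$v_{\i}$};
    \node[vertex] (w\i) at (5,\y) {$w_{\i}$};
    \draw[->] (o)--(v\i);
    \draw[->] (v\i)--(w\i);
    \draw[->] (w\i)--(d);}
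  \draw[->,dashed] (v1)--(w2);
  \draw[->,dashed] (v2)--(w3);
  \draw[->,dashed] (o) to[bend left=55] (w1);
  \draw[->,dashed] (v3) to[bend right=55] (d);
\end{tikzpicture}
\caption{The network $\Br(3,b)$.  Cross edges are dashed.}
\label{fig:braess}
\end{figure}

Each of the $2k+1$ paths contains exactly one rung or one cross edge.  Spread
a fraction $\theta$ of the demand evenly over the cross paths and the rest
evenly over the rung paths.  Put $\ell=1-\theta/(k+1)$.  At parameter
$\sigma$, every rung path and every cross path cost, respectively,
\begin{equation}\label{eq:paths}
 \frac{(k+1)\ell^p+b(1-\theta)^p}\sigma
 \qquad\text{and}\qquad 1+\frac{k\ell^p}\sigma.
\end{equation}
The social cost per unit of demand is
\begin{equation}\label{eq:social}
 \theta+\frac{(k+1)\ell^n+b(1-\theta)^n}\sigma.
\end{equation}
The two path costs agree exactly when
\[
 \sigma=h(\theta):=\Bigl(1-\frac\theta{k+1}\Bigr)^p+b(1-\theta)^p.
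\]
On $[0,1]$, the function $h$ decreases strictly from $1+b$ to
$s_k=(k/(k+1))^p$.  An equilibrium is therefore given by
\[
 \theta(\sigma)=
 \begin{cases}
 1,&\sigma\leq s_k,\\
 h^{-1}(\sigma),&s_k\leq\sigma\leq1+b,\\
 0,&\sigma\geq1+b.
 \end{cases}
\]
Here $\alpha(\sigma)=\theta(\sigma)$, and the fraction $\theta(\sigma/n)$ is
optimal.  The only breakpoints have parameters $1+b$ and $s_k$, and all paths
are used strictly between them.  At $s_k$ the equilibrium is optimal.

\subsection{An exact quartic example}

Take $p=4$, and place $\Br(3,719/256)$ in series with an edge of constant cost
$5$.  Then $h(0)=975/256$, $h(1/2)=195/256=h(0)/5$, and $h(1)=81/256$.
Substitution in \eqref{eq:social} gives Table~\ref{tab:example}.

\begin{table}[ht]
\centering
\caption{A quartic network whose worst demand is not a breakpoint.}
\label{tab:example}
\begin{tabular}{@{}lcccl@{}}
\toprule
& $\mu^{-4}$ & equilibrium $\theta$ & optimal $\theta$ & $\PoA$\\
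\midrule
first breakpoint & $975/256$ & $0$   & $1/2$ & $35296/31521<1.120$\\
interior demand  & $195/256$ & $1/2$ & $1$   & $8641/7536>1.146$\\
last breakpoint  & $81/256$  & $1$   & $1$   & $1$\\
\bottomrule
\end{tabular}
\end{table}

Thus the global maximum of PoA exceeds its value at every breakpoint by more
than $0.026$.

\subsection{Sharpness of the constant}

\begin{theorem}\label{thm:sharp}
For every $p>1$ and $C<C_p$, there is a degree-$p$ game with one
origin--destination pair and exactly three breakpoints in which the excess at
some demand between consecutive breakpoints is more than $C$ times the largest
breakpoint excess.  Thus $C_p$ is best possible in both \eqref{eq:local} and
\eqref{eq:global}.
\end{theorem}

\begin{proof}
Choose $r\geq n$ with $F(r)=m_p$.  Connect three blocks in series:
$\Br(k,r-1)$ with all costs multiplied by $(r-1)^{1/p}/m_p$; $\Br(k,0)$ with
all costs multiplied by $1/p$; and one edge of constant cost $M$.  Both the
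equilibrium and the optimum problem separate over the blocks.  The breakpoints
therefore have parameters $r$, $1$, and $s_k$.  The gap $D$ is the sum of the
gaps of the blocks and does not depend on $M$.

Let $k\to\infty$.  In the first block, $h$ converges uniformly to the strictly
decreasing function $1+(r-1)(1-\theta)^p$.  Hence
\[
 \theta(u)\longrightarrow1-\Bigl(\frac{(u-1)_+}{r-1}\Bigr)^{1/p}
 \qquad(0<u\leq r).
\]
In the second block, $\theta(u)\to1$ for $u<1$ and $\theta(u)=0$ for $u\geq1$.
Bounded convergence in the first integral of \eqref{eq:gap} gives
\[
 D(\sigma)\longrightarrow\frac{F(\sigma)}{m_p}+\frac{(n-\sigma)_+}{p\sigma}
 \qquad(1\leq\sigma\leq r).
\]
The limit equals $1$ at both endpoints and equals $C_p>1$ at some
$t\in(1,r)$.  Also $D(s_k)=0$.  Fix $k$ so large that
$D(t)>C\max\{D(1),D(r)\}$.  As $M\to\infty$, the excess multiplied by $M$
tends to $D$ at each fixed parameter.  Every sufficiently large $M$ therefore
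gives the required game.
\end{proof}

Sharpness of \eqref{eq:local} persists for the positive rational coefficients
used in \cite{DAmbrosio}.  Move the two endpoints slightly inside $(1,r)$.  On
the resulting compact interval, each block has unique equilibrium path flows,
and they are positive on all its shortest paths.  By compactness, a
sufficiently small perturbation of the coefficients keeps these paths in use
and the other paths strictly longer.  It also preserves the strict comparison
of the three excesses.

\section{Large degrees}

The preceding construction makes all excesses small.  We now fix the value
allowed at the breakpoints and let the degree grow.  For $\rho>1$, let
$\Psi_p(\rho)$ be the supremum of PoA over all demands and all degree-$p$
games in which $\PoA\leq\rho$ at every breakpoint.

\begin{theorem}\label{thm:large}
For every fixed $\rho>1$,
\[
 \Psi_p(\rho)=\Bigl(1-\frac1\rho+o(1)\Bigr)\frac p{\ln p}
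 \qquad(p\to\infty).
\]
The lower bound holds for games with one origin--destination pair and exactly
two breakpoints.
\end{theorem}

\begin{proof}
\emph{Lower bound.}  Fix $M>1/(\rho-1)$ and put
$k=\lfloor p/\ln p\rfloor-1$.  Place $\Br(k,p^2)$ in series with an edge of
constant cost $M$.  At $s_k$, PoA is $1$.  At the other breakpoint,
\eqref{eq:paths} shows that it is at most
\[
 \frac{M+1+k/(1+p^2)}M,
\]
which is less than $\rho$ for large $p$.

Now take $\sigma=h(\theta)$ with $\theta=3\ln p/p$.  Then
$p^2(1-\theta)^p\leq1/p$ and $1\geq\ell^p\geq1-3\ln p/(k+1)$.  Thus
$\sigma\to1$, and the equilibrium cost is $(1+o(1))k$.  Using only the cross
paths costs $M+1+ks_k/\sigma$ per unit of demand.  This is $M+1+o(1)$, since
$s_k\leq e^{-p/(k+1)}\leq1/p$.  Hence
\[
 \liminf_{p\to\infty}\frac{\ln p}p\,\Psi_p(\rho)\geq\frac1{M+1}.
\]
Let $M\downarrow1/(\rho-1)$.

\emph{Upper bound.}  Let $\rho'>\rho$.  By Lemma~\ref{lem:gap}, every demand
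other than a breakpoint is interior to a compact interval without breakpoints
whose endpoints have PoA at most $\rho'$.  We may let $\rho'\downarrow\rho$ at
the end.  It therefore suffices to bound $\Pi=\PoA(\mu)$ in the setting of
Section~\ref{sec:upper}, assuming that PoA is at most $\rho$ at both
endpoints.  All $o(1)$ terms below depend only on $p$ and $\rho$.

We may assume $\Pi\geq p/(\ln p)^2>\rho+1$.  Then $H(\sigma)>0$, and we
normalize as in Lemma~\ref{lem:profile}.  Write $\Gamma=G(\sigma)$.  The ratio
$F(r)/(\sigma-1)^{1/p}$ is at least $p/n$ if $r\leq n$, and at least
$m_pp^{-1/p}$ if $r>n$.  Both bounds tend to one.  Since
$D(r)\geq\kappa F(r)$,
\begin{equation}\label{eq:large1}
 (1-o(1))\Gamma\leq D(r)\leq(\rho-1)g(r).
\end{equation}

Let $x,y,z$ be minimizers at $r,\sigma,\tau$, respectively.  Monotonicity of
$\alpha$ gives
\[
 A(x)\leq A(y)\leq A(z)\leq\alpha(\sigma/n)\leq g(\sigma),
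 \qquad A(z)-A(y)=\Gamma.
\]
In particular, $B(y)/\sigma=\lambda(\sigma)-A(y)\geq(\Pi-1)g(\sigma)$.  By
\eqref{eq:parts} and \eqref{eq:GH},
$I(\sigma)=p\sigma\Gamma-nH(\sigma)=B(y)-B(z)-\sigma\Gamma$.  Together with
\eqref{eq:split} and \eqref{eq:J}, this gives
\[
 A(z)+\frac{B(z)}\sigma=\lambda(\sigma)-\frac{I(\sigma)}\sigma
 =g(\sigma)+\frac{J(\sigma)}\sigma\leq\rho\,g(\sigma).
\]
Consequently $B(z)\leq(1-\delta)^nB(y)$, where $\delta\in(0,1)$ is defined by
\[
 (1-\delta)^n=\frac\rho{p/(\ln p)^2-1}.
\]
Note that $\delta\sim\ln p/p$.  The optimality condition
$\sum_e(\sigma a_e+b_ey_e^p)(z_e-y_e)\geq0$ and H\"older's inequality now give
\begin{equation}\label{eq:large2}
 \Gamma\geq\frac{B(y)-B(y)^{p/n}B(z)^{1/n}}\sigma
 \geq\delta(\Pi-1)g(\sigma).
\end{equation}

It remains to bound $g(r)$.  Put $\eta=(\ln p)^{-1/2}$ and
$q=(1-\eta)y+\eta z$.  Since $n\eta\delta\to\infty$, Minkowski's inequality
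gives
\[
 B(q)\leq(1-\eta\delta)^nB(y)=o(1)B(y).
\]
Minimality of $y$ at $\sigma$ and $A(x)\leq A(y)$ imply
$B(y)\leq B(x)\leq r\lambda(r)\leq\rho\,rg(r)$.  Therefore
\[
 g(r)\leq A(q)+\frac{B(q)}r\leq g(\sigma)-(1-\eta)\Gamma+o(1)g(r).
\]
Combining this with \eqref{eq:large1} yields
$\Gamma\leq(1-1/\rho+o(1))g(\sigma)$.  Finally, \eqref{eq:large2} gives
$\Pi-1\leq(1-1/\rho+o(1))/\delta$, as required.
\end{proof}

\section{Verification and scope}\label{sec:scope}

The numerical checks needed above are the fourth-root estimates in
Proposition~\ref{prop:constant} and the rational substitutions in
Table~\ref{tab:example}.  Both can be done by hand.

The common degree cannot be dropped from \eqref{eq:local}.  Consider the two
parallel links $c_1(x)=x$ and $c_2(x)=1+x^2$ of \cite{CDS}.  Both are used for
all $\mu>1$, with equilibrium loads $1+y^2$ and $y$.  Their marginal costs
$2+2y^2$ and $1+3y^2$ agree only when $y=1$, that is, when $\mu=3$.  Thus
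$\PoA(3)=1$ and $\PoA(4)>1$, while $\PoA(\mu)\to1$ as $\mu\to\infty$ by the
heavy-traffic theorem for polynomial costs \cite{CCMS}.  Taking $\mu_1=3$ and
$\mu_2\to\infty$ rules out every finite constant.

The constant $C_p$ is approached by growing networks with vanishing excess.
We have not determined $\Psi_p(\rho)$ for general fixed $p$ and $\rho$, or the
best constant on a prescribed graph.  Demands that do not grow proportionally
are outside the scope of the theorems.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{BMW}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}.
Yale University Press, 1956.

\bibitem{CCMS}
R.~Colini-Baldeschi, R.~Cominetti, P.~Mertikopoulos, and M.~Scarsini.
When is selfish routing bad?  The price of anarchy in light and heavy traffic.
\emph{Operations Research}, 68:411--434, 2020.

\bibitem{CDSPhase}
R.~Cominetti, V.~Dose, and M.~Scarsini.
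Phase transitions of the price-of-anarchy function in multi-commodity routing
games.
\emph{Transportation Research Part B}, 182:102922, 2024.

\bibitem{CDS}
R.~Cominetti, V.~Dose, and M.~Scarsini.
The price of anarchy in routing games as a function of the demand.
\emph{Mathematical Programming}, 203:531--558, 2024.

\bibitem{DAmbrosio}
I.~D'Ambrosio.
An exact counterexample to affine-like price-of-anarchy shape in quartic BPR
routing.
arXiv:2609.26179, 2026.

\bibitem{EFO}
M.~Englert, T.~Franke, and L.~Olbrich.
Sensitivity of Wardrop equilibria.
\emph{Theory of Computing Systems}, 47:3--14, 2010.

\bibitem{OCW}
S.~J. O'Hare, R.~D. Connors, and D.~P. Watling.
Mechanisms that govern how the price of anarchy varies with travel demand.
\emph{Transportation Research Part B}, 84:55--80, 2016.

\bibitem{Roughgarden03}
T.~Roughgarden.
The price of anarchy is independent of the network topology.
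\emph{Journal of Computer and System Sciences}, 67:341--364, 2003.

\bibitem{Roughgarden06}
T.~Roughgarden.
On the severity of Braess's paradox: designing networks for selfish users is
hard.
\emph{Journal of Computer and System Sciences}, 72:922--953, 2006.

\bibitem{TK}
M.~Takalloo and C.~Kwon.
Sensitivity of Wardrop equilibria: revisited.
arXiv:2002.05510, 2020.

\bibitem{WSW}
J.~Wang, H.~Shao, and T.~Wu.
Regularity of the price of anarchy in routing games over the multivariate
demand space.
arXiv:2610.16185, 2026.

\end{thebibliography}
\endgroup

\end{document}
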